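\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bzero}{\mathbf{0}}

\title{Asymptotic Normality of Constructed Instrumental Variable Estimators via a Single Conditional Mean Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Adjusting for a mismeasured confounder generally leaves an estimated causal effect biased. Miles, Valeri and Coull showed that, under a linear outcome model, instruments built from the error-free variables give consistent and asymptotically normal estimators of (a) the slope of the dose-response curve when the measurement error may be biased, and (b) its slope and intercept when the error is unbiased. Their proof verifies the conditions of a general theorem on the generalized method of moments in each case. Here we obtain both cases from one conditional mean identity and one linear system, using only the law of large numbers, the central limit theorem and Slutsky's lemma. The identity shows that the intercept is also recovered under biased error, so there are no cases to separate. Compactness is not needed, and weaker moment conditions suffice. The covariance matrix stated for case (b) omits one block of a Jacobian and is in general incorrect. We prove the theorem with that block restored, and determine exactly when the omission matters.
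\end{abstract}

\section{Introduction}
\label{sec:intro}

Confounders in observational studies are often recorded with error, and the replicates or validation samples needed by the usual corrections are often unavailable. \citet{miles2024}, henceforth MVC, address this problem with \emph{constructed instrumental variables} (IVs), which are functions of the exposure and the correctly measured covariates. Their main result, Theorem 1, states that the resulting estimators are consistent and asymptotically normal (CAN) in a linear outcome model. In this article, we give a simpler proof of that result.

The motivating study in MVC concerns the effect of prenatal lead exposure on birth length in Bangladesh. Maternal protein intake is a confounder and is known only through a questionnaire, on which mothers may systematically misreport what they eat. The theorem has two cases accordingly. The first allows systematic error and yields the slope of the dose-response curve, and hence the average treatment effect (ATE). The second excludes systematic error and yields the intercept as well.

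MVC first show that the equations for the regression coefficients are unbiased, and then pass to the stricter error model to treat the intercept. They bound a second moment and the supremum of a gradient in each case, and conclude by Theorem 3.4 of \citet{newey1994} on the generalized method of moments (GMM). That theorem rests in turn on a uniform law of large numbers, a consistency theorem for minimizers over a compact set, and a mean value expansion.

Apart from MVC, the work closest to ours is that of \citet{lewbel1997} and \citet{gao2023}. \citet{lewbel1997} constructed instruments for errors-in-variables regression from the observed variables. \citet{gao2023} identify a linear model through the nonlinear dependence of an endogenous regressor on the exogenous ones, and prove asymptotic normality of several estimators. They start from an assumed conditional moment restriction, which in our setting has to be derived. Other approaches without external instruments are given by \citet{tsyawo2021} and \citet{dong2026}.

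Our tools are all established ones. Solving linear IV equations explicitly and applying the classical limit theorems is a textbook argument \citep[Chapter 5]{wooldridge2010}, and we claim no novelty for that step. Stacking a plug-in estimator with the equations for its inputs is described by \citet{newey1984} and is used by MVC. Subtracting the exposure effect from the outcome is familiar from g-estimation \citep{robins1994} and was applied to mismeasured confounders by \citet{miles2018}.

This article makes three contributions. First, we shorten the proof. Inserting the textbook IV argument into the proof of MVC would remove the GMM theory, but would leave two error models and a separate unbiasedness argument for the intercept. We instead read the unbiasedness of every equation off a single identity, under the weaker error model, and then take a single limit. Second, it follows that the whole dose-response curve is estimated consistently under that weaker model, with no change to the estimator. Third, we correct the covariance matrix in the second case of the theorem.

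Section \ref{sec:ate} gives the setting and the theorem, along with the companion efficiency result. Section \ref{sec:variance} concerns the correction, and Section \ref{sec:discussion} is a discussion. The proofs are in Section \ref{sec:proofs}.

\section{Dose-response estimation with error-prone confounders}
\label{sec:ate}

Let $Y$ be an outcome, $Z$ an exposure, and $\bC=(\bC_1,\bC_2)$ confounders. In place of $\bC_1$ we see a measurement $\bC_1^*$ of the same dimension, so the data are $n$ i.i.d.\ copies of $\bO\equiv(\bC_1^*,\bC_2,Z,Y)$. In the Bangladesh study, $\bC_1$ and $\bC_1^*$ are the true and the reported protein intake. We take $\bC_1$ and $\bO$ to be integrable throughout. A dagger marks a true parameter value, and $\mathbf{x}^{\otimes2}\equiv\mathbf{x}\mathbf{x}^T$. Our assumptions and first two theorems are numbered to match those of MVC.

\subsection{Linear outcome and measurement error models}

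We work under the outcome model of MVC, which we write as
\begin{equation}
\label{eqn:om}
E(Y\mid Z,\bC)=B+\theta_Z^{\dag}Z,\qquad
B\equiv\theta_0^{\dag}+\theta_{\bC_1}^{\dag T}\bC_1+\theta_{\bC_2}^{\dag T}\bC_2 .
\end{equation}
Let $\mu^{\dag}\equiv E(B)$. Under consistency, positivity and no unobserved confounding, the potential outcome $Y(z)$ has mean $\mu^{\dag}+\theta_Z^{\dag}z$. Thus $\mu^{\dag}$ and $\theta_Z^{\dag}$ are the intercept and slope of the dose-response curve. These causal conditions serve only to interpret the parameters. The two measurement error models are as follows.

\begin{assumption}
\label{assn:me1}
$E(\bC_1^*\mid Z,\bC_2)=E(\bC_1\mid Z,\bC_2)$.
\end{assumption}

\begin{assumption}
\label{assn:me2}
There are a vector $\gamma_0$, an invertible matrix $\Gamma_1$ and a matrix $\Gamma_2$ such that
$E(\bC_1^*\mid Z,\bC_2)=\gamma_0+\Gamma_1E(\bC_1\mid Z,\bC_2)+\Gamma_2\bC_2$.
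\end{assumption}

Assumption \ref{assn:me1} is the special case $(\gamma_0,\Gamma_1,\Gamma_2)=(\bzero,I,0)$. In the Bangladesh study, it says that the questionnaire is right on average at each level of lead exposure and the other covariates. Assumption \ref{assn:me2} lets the reports be rescaled, and shifted by an amount that is affine in those other covariates.

\subsection{Estimation with a constructed IV}

Put $\bV\equiv(1,\bC_1^{*T},\bC_2^T)^T$ and $\bX\equiv(\bV^T,Z)^T$, and split the coefficient vector correspondingly as $\theta=(\beta^T,\theta_Z)^T$. A constructed IV is a fixed function $\bS=\bS(Z,\bC_2)$ with the dimension of $\theta$. For $\phi_1\equiv\theta$ and $\phi_2\equiv(\theta^T,\mu)^T$, the estimating functions are
\[
\bU_1(\bO;\phi_1)\equiv\bS\,(Y-\theta_ZZ-\bV^T\beta),\qquad
\bU_2(\bO;\phi_2)\equiv\begin{bmatrix}\bU_1(\bO;\phi_1)\\ \bV^T\beta-\mu\end{bmatrix}.
\]
The estimator $\hat\phi_k$ solves $\sum_{i=1}^n\bU_k(\bO_i;\phi_k)=\bzero$. It may be assigned any fixed value on samples where there is no unique solution.

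To describe its limit, define $\beta^*$ by requiring, for all $\mathbf{x}$ and $\mathbf{c}$,
\begin{equation}
\label{eqn:beta}
(1,\mathbf{x}^T,\mathbf{c}^T)\,\beta^*
=\theta_0^{\dag}+\theta_{\bC_1}^{\dag T}\,\Gamma_1^{-1}(\mathbf{x}-\gamma_0-\Gamma_2\mathbf{c})+\theta_{\bC_2}^{\dag T}\mathbf{c}.
\end{equation}
Its entries are the coefficients $\theta_0^*$, $\theta_{\bC_1}^*$ and $\theta_{\bC_2}^*$ found by MVC. Set $\phi_1^*\equiv(\beta^{*T},\theta_Z^{\dag})^T$ and $\phi_2^*\equiv(\beta^{*T},\theta_Z^{\dag},\mu^{\dag})^T$. Finally, let $\Omega_k\equiv E\{\bU_k(\bO;\phi_k^*)^{\otimes2}\}$, $G_1\equiv E(\bS\bX^T)$, $\ba\equiv(E(\bV)^T,0)^T$, and
\begin{equation}
\label{eqn:A}
A\equiv\begin{bmatrix}\bS\bV^T&\bS Z&\bzero\\ -\bV^T&0&1\end{bmatrix},\qquad
G_2\equiv E(A)=\begin{bmatrix}G_1&\bzero\\ -\ba^T&1\end{bmatrix}.
\end{equation}

\begin{assumption}
\label{assn:rank}
$\det G_1\neq0$.
\end{assumption}

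In the Bangladesh study, this requires mean reported intake to depend nonlinearly on lead exposure and the other covariates. The following theorem gives the CAN property in both cases under the same hypotheses.

\begin{theorem}
\label{thm:can}
Suppose that (a) model \eqref{eqn:om} and Assumption \ref{assn:me2} hold, (b) $E\|A\|<\infty$ and $E\|\bU_2(\bO;\phi_2^*)\|^2<\infty$, and (c) Assumption \ref{assn:rank} holds. Let $k\in\{1,2\}$. With probability one, the estimating equations have a unique solution $\hat\phi_k$ for all large $n$, and $\hat\phi_k\to\phi_k^*$. Moreover,
\[
\sqrt n\,(\hat\phi_k-\phi_k^*)\rightsquigarrow\mathcal N(\bzero,\Sigma_k),\qquad
\Sigma_k\equiv G_k^{-1}\Omega_k(G_k^{-1})^T .
\]
\end{theorem}

\begin{remark}
The hypotheses of MVC imply ours in both of their cases.

For $k=1$ they impose Assumption \ref{assn:me2}. For $k=2$ they impose its special case Assumption \ref{assn:me1}, under which \eqref{eqn:beta} makes $\phi_2^*$ the vector of true parameters, as in their statement.

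They assume finite fourth moments of $\bC_1$, $\bO$ and $\bS$. Every entry of $A$ and of $\bU_2(\bO;\phi_2^*)$ is a polynomial of degree at most two in $(\bO,\bS)$, so (b) follows by the Cauchy--Schwarz inequality.

They also require $\phi_k^*$ to be interior to a compact subset of the parameter space. We solve the equations without constraint. By consistency, the solution eventually lies in any set that has $\phi_k^*$ in its interior, so restricting it to such a set changes nothing.
\end{remark}

The conclusion is that of MVC, except that they have $\bzero^T$ in place of $-\ba^T$ in $G_2$. Section \ref{sec:variance} shows that this change is necessary.

For completeness, we also recover their optimal instrument. This is the classical bound for a conditional moment restriction \citep{chamberlain1987}, and the proof is the usual one (\citealp[Theorem 5.3]{newey1994}; see also \citealp{tripathi1999}). Let $e\equiv Y-\bX^T\phi_1^*$, $\sigma^2\equiv E(e^2\mid Z,\bC_2)$, and $\bM\equiv E(\bX\mid Z,\bC_2)$.

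\begin{theorem}
\label{thm:eff}
Let $\bS$ satisfy the conditions of Theorem \ref{thm:can}. Suppose that $0<\sigma^2<\infty$ almost surely and that $\bS^*\equiv\sigma^{-2}\bM$ satisfies condition (b). Then $J\equiv E(\sigma^{-2}\bM^{\otimes2})$ is invertible, the estimator $\hat\phi_1$ based on $\bS^*$ has asymptotic covariance $J^{-1}$, and $\Sigma_1-J^{-1}$ is positive semidefinite.
\end{theorem}

\section{Variance of the estimated intercept}
\label{sec:variance}

The block $-\ba^T$ in \eqref{eqn:A} carries the sampling error of $\hat\beta$ into $\hat\mu=n^{-1}\sum_i\bV_i^T\hat\beta$. It is the standard first-step adjustment for a two-step estimator \citep{newey1984}. Let $\tilde\Sigma_2$ be the covariance matrix stated by MVC, which uses $\mathrm{diag}(G_1,1)$ in place of $G_2$.

\begin{theorem}
\label{thm:block}
Under the conditions of Theorem \ref{thm:can}, $\tilde\Sigma_2=\Sigma_2$ if and only if $\Sigma_1\ba=\bzero$. In particular, $\tilde\Sigma_2\ne\Sigma_2$ whenever $\Omega_1$ is nonsingular.
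\end{theorem}

The two matrices share the upper left block $\Sigma_1$, so inference on the ATE is unaffected. For the intercept, the discrepancy can be arbitrarily large.

\begin{remark}
\label{rem:example}
Take no $\bC_2$, and let $Z,\eta,\varepsilon,\nu$ be independent. Let $Z$ be uniform on $\{-1,0,1\}$, and let $\eta,\varepsilon,\nu$ be centered Laplace variables with variances $1,1,\tau^2$. Set
\[
C_1=Z^2+\eta,\qquad C_1^*=C_1+\varepsilon,\qquad Y=C_1+Z+\nu,\qquad \bS=(1,Z^2,Z)^T .
\]
All hypotheses of MVC for $k=2$ hold. The asymptotic variance of $\hat\mu$ is $11/9+\tau^2$, whereas $\tilde\Sigma_2$ gives $20/9$ for every $\tau$. A nominal 95\% Wald interval based on $\tilde\Sigma_2$ therefore has limiting coverage of about 80\% when $\tau^2=4$, and this coverage tends to zero as $\tau\to\infty$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have derived the CAN property of constructed IV estimators from two facts: $\bV^T\beta^*$ has the same mean as the unobserved $B$ given the error-free variables, and the stacked estimating equations are linear. The first fact also explains why systematic error does no harm to the dose-response curve. Such error changes the individual coefficients in $\beta^*$, but not the mean of $\bV^T\beta^*$, and the intercept depends only on that mean. In a study such as the one in Bangladesh, misreporting of the kind allowed by Assumption \ref{assn:me2} is thus no obstacle to estimating mean birth length at a given lead level.

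Like the theorem of MVC, our result concerns a fixed instrument and a correctly specified linear model, and it offers no protection against weak instruments. Their extensions to models that are nonlinear in the parameters, and their results on mediation, are outside the scope of this article.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proofs}
\label{sec:proofs}

A bar denotes an average over the $n$ observations. We use three classical facts.
\begin{itemize}
\item \emph{Strong law.} For i.i.d.\ copies of an integrable $\xi$, $\bar\xi\to E(\xi)$ almost surely.
\item \emph{Central limit theorem.} If also $E(\xi)=\bzero$ and $E\|\xi\|^2<\infty$, then $\sqrt n\,\bar\xi\rightsquigarrow\mathcal N\{\bzero,E(\xi^{\otimes2})\}$.
\item \emph{Slutsky's lemma.} If $\xi_n\rightsquigarrow\xi$, and $K_n\to K$ and $r_n\to\bzero$ in probability with $K$ a constant matrix, then $K_n\xi_n+r_n\rightsquigarrow K\xi$.
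\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:can}]
Write $\bU\equiv\bU_2(\bO;\phi_2^*)$. By \eqref{eqn:beta}, $\bV^T\beta^*$ is $B$ with $\bC_1$ replaced by $\Gamma_1^{-1}(\bC_1^*-\gamma_0-\Gamma_2\bC_2)$. Assumption \ref{assn:me2} says that this replacement preserves the mean given $(Z,\bC_2)$. Together with \eqref{eqn:om}, this gives
\begin{equation}
\label{eqn:key}
E(\bV^T\beta^*\mid Z,\bC_2)=E(B\mid Z,\bC_2)=E(Y-\theta_Z^{\dag}Z\mid Z,\bC_2).
\end{equation}
The outer terms agree and $\bS$ is a function of $(Z,\bC_2)$, so the first block of $\bU$ has mean zero. The first two terms agree and $E(B)=\mu^{\dag}$, so the last entry has mean zero too.

By \eqref{eqn:A}, $\bU_2(\bO;\phi_2)=\bU-A(\phi_2-\phi_2^*)$ for every $\phi_2$. The estimating equations are therefore the linear system
\[
\bar A\,(\phi_2-\phi_2^*)=\bar\bU .
\]
By (b) and the strong law, $\bar A\to G_2$ and $\bar\bU\to\bzero$ almost surely, and $\det G_2=\det G_1\ne0$. Hence, almost surely, $\bar A$ is eventually invertible, $\bar A^{-1}\to G_2^{-1}$, and the unique solution $\hat\phi_2=\phi_2^*+\bar A^{-1}\bar\bU$ tends to $\phi_2^*$. Disregarding the event that $\bar A$ is singular, whose probability tends to zero, the central limit theorem and Slutsky's lemma give
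\[
\sqrt n\,(\hat\phi_2-\phi_2^*)=\bar A^{-1}\sqrt n\,\bar\bU\rightsquigarrow\mathcal N\{\bzero,G_2^{-1}\Omega_2(G_2^{-1})^T\}.
\]
For $k=1$, delete the last coordinate: the last equation only determines $\mu$ from $\theta$, and the first block row of $G_2^{-1}$ is $[\,G_1^{-1}\;\;\bzero\,]$.
\end{proof}

The remaining proofs use $\psi\equiv G_1^{-1}\bS e$, which has mean zero and covariance $\Sigma_1$.

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Conditioning on $(Z,\bC_2)$ gives
\[
E(\bS^*\bX^T)=E(e^2\bS^*\bS^{*T})=J,\qquad E(e^2\bS\bS^{*T})=E(\bS\bM^T)=G_1,
\]
where all expectations are finite by (b) and the Cauchy--Schwarz inequality. If $v^TJv=0$, then $\bM^Tv=0$ almost surely, so $G_1v=\bzero$ and $v=\bzero$. Thus $J$ is invertible, and Theorem \ref{thm:can} applied to $\bS^*$ gives the covariance $J^{-1}$. For $\psi^*\equiv J^{-1}\bS^*e$, the display yields $E(\psi\psi^{*T})=E(\psi^*\psi^{*T})=J^{-1}$. Therefore $\Sigma_1-J^{-1}=E\{(\psi-\psi^*)^{\otimes2}\}$, which is positive semidefinite.
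\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $D\equiv\bV^T\beta^*-\mu^{\dag}$. The matrices $\Sigma_2$ and $\tilde\Sigma_2$ are the covariances of
\[
G_2^{-1}\bU=\begin{bmatrix}\psi\\ D+\ba^T\psi\end{bmatrix}
\qquad\text{and}\qquad
\mathrm{diag}(G_1,1)^{-1}\bU=\begin{bmatrix}\psi\\ D\end{bmatrix},
\]
respectively. Their upper right blocks differ by $\Sigma_1\ba$, so equality forces $\Sigma_1\ba=\bzero$. Conversely, if $\Sigma_1\ba=\bzero$, then $E\{(\ba^T\psi)^2\}=\ba^T\Sigma_1\ba=0$, and the two vectors coincide almost surely. Finally, $\ba\neq\bzero$ because its first entry is $1$, and $\Sigma_1$ is nonsingular whenever $\Omega_1$ is.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:example}]
All moments are finite. Model \eqref{eqn:om} and Assumption \ref{assn:me1} hold with $\beta^*=(0,1)^T$, $\theta_Z^{\dag}=1$ and $\mu^{\dag}=2/3$. Since $E(\bX\mid Z)=\bS$, we have $G_1=E(\bS^{\otimes2})$, which is invertible because $1,Z^2,Z$ are linearly independent on $\{-1,0,1\}$.

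The first row of $G_1$ is $(1,2/3,0)=\ba^T$, so the first coordinate of $G_1\psi=\bS e$ reads $\ba^T\psi=e=\nu-\varepsilon$. Hence
\[
D=Z^2-\tfrac23+\eta+\varepsilon,\qquad D+\ba^T\psi=Z^2-\tfrac23+\eta+\nu .
\]
As $\mathrm{Var}(Z^2)=2/9$, these have variances $20/9$ and $11/9+\tau^2$. With $\Phi$ the standard normal distribution function, the limiting coverage is $2\Phi\bigl(1.96\sqrt{20/(11+9\tau^2)}\bigr)-1$. This is approximately $0.80$ at $\tau^2=4$ and tends to zero as $\tau\to\infty$.
\end{proof}

\end{document}
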